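# A stochastic preconditioned Douglas–Rachford method with the deterministic rate and optimal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Douglas–Rachford methods update few dual blocks per iteration, and their known bounds pay for this with more iterations. We show that the loss can be avoided and determine how far the sampling can be reduced. Consider a convex-concave saddle-point problem with $n$ dual blocks, arbitrary step sizes and any feasible preconditioner. We construct a method that keeps the $\mathcal O(1/N)$ gap bound of deterministic preconditioned Douglas–Rachford splitting, up to a universal factor, while activating each block with probability equal to the square root of its leverage score. On average this requires $\mathcal O(\sqrt{nd})$ dual resolvents per iteration, where $d$ is the effective dimension. For every coupling operator and preconditioner, no algorithm can use asymptotically smaller frequencies, up to a constant and apart from at most $2d$ blocks. The iterates converge weakly almost surely. The preconditioner may itself be random, for example any fixed number of randomized Gauss–Seidel steps.

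**Key words.** Douglas–Rachford splitting, saddle-point problems, leverage scores, random preconditioners, almost sure convergence, lower complexity bounds.

**MSC codes.** 65K10, 65F08, 90C25, 90C47, 68Q25.

## 1 Introduction

Douglas–Rachford (DR) splitting [18, 14] converges for all positive step sizes. For saddle-point problems, the price of this stability is a linear system in each iteration. Bredies and Sun [6, 7] showed that one step of a feasible preconditioner can replace the exact solve. Their preconditioned DR method (PDR) still evaluates every resolvent in every iteration. This is expensive for problems with many dual blocks,

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=F(x)+\sum_{i=1}^n\big(\langle K_ix,y_i\rangle-G_i(y_i)\big).\tag{1.1}$$

Here $X$ and $Y=\prod_iY_i$ are separable real Hilbert spaces, and $F$ and $G_i$ are proper, convex and lower semicontinuous. The operators $K_i:X\to Y_i$ are bounded, linear and nonzero. We write $K=(K_1,\dots,K_n)$ and $G(y)=\sum_iG_i(y_i)$.

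Combettes and Pesquet [9] proved convergence of DR with randomly activated blocks, and Tran-Dinh and Luo [22] gave an accelerated variant. Dong, Bredies and Sun [12] added preconditioning and over-relaxation to stochastic DR, and proved almost sure convergence and an ergodic gap bound. If each block is active with probability $p$, their bound multiplies the initial dual distance by $1/p$ and contains further terms with higher powers of $1/p$. The bounds for the stochastic primal-dual hybrid gradient method [8, 2] lose at least $p^{-1/2}$ after tuning. This leaves a basic question: *how many blocks can be skipped without slowing PDR down?*

For step sizes $\sigma,\tau>0$ let $T=I+\sigma\tau K^*K$. A bounded self-adjoint $M$ is a *feasible preconditioner* if $M\succeq T$. The answer involves the leverage scores and the effective dimension,

$$\ell_i=\sigma\tau\|K_iM^{-1}K_i^*\|,\qquad \bar\ell_i=\sigma\tau\|K_iT^{-1}K_i^*\|,\qquad d=\sigma\tau\operatorname{tr}(KT^{-1}K^*).$$

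They satisfy $\ell_i\le\bar\ell_i<1$ and $\sum_i\bar\ell_i\le d\le\dim X$. Hence $\sum_i\sqrt{\ell_i}\le\sqrt{nd}$.

We make three contributions.

First, we give a method that activates block $i$ with any prescribed probability $p_i$. Like PDR, it uses one preconditioning step and one resolvent of $F$ per iteration. Its gap bound is that of PDR multiplied by $\mathcal O(1+\max_i\sqrt{\ell_i}/p_i)$ (Theorem 2). Sampling with $p_i=\sqrt{\ell_i}$ therefore costs only a universal factor, whatever the conditioning of $K$.

Second, this threshold is sharp for each fixed $K$ and $M$, among all randomized algorithms with dimension-free guarantees (Theorem 3). The only possible exceptions are the blocks with $\bar\ell_i>1/2$, of which there are at most $2d$.

Third, the iterates converge weakly almost surely (Theorem 1), and both convergence results allow random preconditioners. This extends the principle of [6], finitely many inner steps without error control, to sketch-and-project solvers (Proposition 1).

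The closest earlier results concern finite sums. Woodworth and Srebro [23] determined the proximal complexity of Lipschitz finite sums in the Euclidean norm, up to a logarithm. In that setting, smoothing followed by mini-batch Katyusha [4] keeps the deterministic iteration count for primal values with batches of size $\sqrt n$. Leverage-type sampling has been combined with such methods for regression [1, 13]. Our method needs neither Lipschitz continuity nor smoothing, controls the primal-dual gap, and has convergent iterates. Deterministic block updates at different rates are studied in [25].

Several of our tools are known. We use dual averaging [19, 24], whose suitability for lazy evaluation is exploited in [21]. We also use the SAGA estimator [11], retraction towards a stored point [4, 3], and an extrapolation step longer than the update step [16]. The lower bound adapts the randomly rotated chains of [23] to a prescribed operator and preconditioner.

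Section 2 introduces the method. Sections 3 and 4 prove almost sure convergence and the gap estimate. Section 5 proves the lower bound, Section 6 discusses preconditioners and cost, and Section 7 concludes.

## 2 Preconditioned DR framework

Replacing $x$, $y$, $K$ by $x/\sqrt\sigma$, $y/\sqrt\tau$, $\sqrt{\sigma\tau}K$, we may assume $\sigma=\tau=1$. After a translation, which adds linear terms to $F$ and $G$, we may start at zero.

We treat $F$ as one more block by setting

$$Y_0=X,\quad K_0=I,\quad G_0=F^*,\quad \mathbf Y=Y_0\times Y,\quad \mathbf K=(K_0,\dots,K_n).$$

Then $T=\mathbf K^*\mathbf K$. To a test point $z=(x,y)$ we associate $\mathbf y=(y_0,y)$ with $y_0=-K^*y$, so that $\mathbf K^*\mathbf y=0$. With $\langle x,x'\rangle_M=\langle Mx,x'\rangle$, define

$$\|z\|_{\rm DR}^2=\|x\|_M^2+\|\mathbf y\|^2,\qquad \mathcal H(\hat z,z)=\mathcal L(\hat x,y)-\mathcal L(x,\hat y).$$

The restricted primal-dual gap is

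$$\mathfrak G_R(\hat z)=\sup\{\mathcal H(\hat z,z):\ z\in\operatorname{dom}F\times\operatorname{dom}G,\ \|z\|_{\rm DR}\le R\}.$$

Let $\bar x,\bar y$ be the auxiliary variables of PDR in [6, 12], with $N_1=M-K^*K$ and $N_2=I$. In terms of $w=(x-\bar x,\ \bar y+Kx)$, and after a shift of the index, PDR reads

$$\begin{cases}w_i^{k+1}=(I+\partial G_i)^{-1}(w_i^k+K_iu^k),\qquad i=0,\dots,n,\\ x^{k+1}=x^k-M^{-1}\mathbf K^*w^{k+1},\qquad u^{k+1}=2x^{k+1}-x^k.\end{cases}\tag{PDR}$$

After $N$ iterations, its ergodic output satisfies [7], [12, Proposition 1]

$$\mathfrak G_R\le \frac{R^2}{2N}.\tag{2.1}$$

Put $B_i=M^{-1}K_i^*$ and $B=M^{-1}\mathbf K^*$. Then $B$ is the adjoint of $\mathbf K$ for the $M$-inner product, and

$$\|Bw\|_M\le\|w\|,\qquad \|B_iw_i\|_M^2\le\ell_i\|w_i\|^2\quad(i\ge1).\tag{2.2}$$

### 2.1 The lazy preconditioned DR (LPDR) method

A *feasible random preconditioner* is a measurable procedure $\mathcal S$, using fresh randomness at each call, such that

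$$\mathbb E\,\mathcal S(r)=M^{-1}r,\qquad \mathbb E\|\mathcal S(r)-M^{-1}r\|_M^2\le\nu^2\|M^{-1}r\|_M^2\quad(r\in X)\tag{2.3}$$

for some feasible $M$ and some $\nu\ge0$. Deterministic preconditioners have $\nu=0$.

Let $p_0=1$ and $p_1,\dots,p_n\in(0,1]$, and let $b_i^k$ be independent Bernoulli variables with means $p_i$. Throughout we assume

$$\kappa=\max_{i\ge1}\frac{\sqrt{\ell_i}}{p_i},\qquad \theta=1+8\nu^2,\qquad 0<\eta\le\frac1{4\theta\sqrt{1+\kappa^2}}.\tag{2.4}$$

Set $x^0=u^0=0$ and $w^0=0$. Vectors and scalars with index $-1$ are zero. For $k\ge0$ and $i=0,\dots,n$, the method is

$$\begin{cases}
a_i^k=(1-p_i)a_i^{k-1}+\eta,\\
v_i^k=(1-p_i)v_i^{k-1}+p_iw_i^k+\eta K_iu^k,\\
y_i^k=(I+a_i^k\partial G_i)^{-1}v_i^k,\\
w_i^{k+1}=w_i^k+b_i^k(y_i^k-w_i^k),\\
r^k=\sum_{i=0}^nK_i^*\big(w_i^k+p_i^{-1}(w_i^{k+1}-w_i^k)\big),\qquad h^k=\mathcal S(r^k),\\
x^{k+1}=x^k-\eta h^k,\qquad u^{k+1}=x^{k+1}-\theta\eta h^k.
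\end{cases}\tag{LPDR}$$

The point $y_i^k$ is defined for every $i$, but the iteration evaluates it only if $b_i^k=1$. Section 6.2 shows that inactive blocks need no work. For $p_i=\eta=1$ and $\nu=0$, the formulas reduce to PDR.

By Moreau's identity, block $0$ is computed from the resolvent of $F$:

$$x_{\rm test}^k=(I+\eta^{-1}\partial F)^{-1}(u^k+\eta^{-1}w_0^k),\qquad y_0^k=w_0^k+\eta(u^k-x^k_{\rm test})\in\partial F(x_{\rm test}^k).\tag{2.5}$$

In [9, 12] an inactive block stands still. In LPDR every $y_i^k$ moves in every iteration, and a single resolvent call recovers its current value. Sampling only affects how accurately the primal step sees these values.

## 3 Almost sure convergence of LPDR

Write $\mathbf y^k=(y_0^k,\dots,y_n^k)$ and $z^k=(x^k_{\rm test},y_1^k,\dots,y_n^k)$. Let $\mathbb E^k$ denote conditional expectation given all random choices before iteration $k$. These choices determine $x^k,u^k,w^k,v^k,\mathbf y^k$. By induction, all iterates are square integrable. Define

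$$\delta^k=\mathbf y^k-w^k,\qquad g^k=M^{-1}r^k,\qquad e^k=h^k-g^k,$$

$$\xi^k=g^k-B\mathbf y^k=\sum_{i=1}^n\Big(\frac{b_i^k}{p_i}-1\Big)B_i\delta_i^k,\qquad \zeta_i^k=(p_i-b_i^k)\delta_i^k,$$

$$\Delta_k=\sum_{i=0}^n\Big[(1-p_i)\|y_i^k-y_i^{k-1}\|^2+p_i\|\delta_i^k\|^2\Big],\qquad S_N=\sum_{k=0}^{N-1}\mathbb E\Delta_k,$$

$$\rho_k=\tfrac12\|h^k\|_M^2-\theta\langle g^k,h^{k-1}\rangle_M .$$

The vectors $\xi^k$, $\zeta^k$ and $e^k$ have conditional mean zero. For $e^k$, this remains true after also conditioning on $b^k$.

For $i\ge1$ and $k\ge0$, let $D_i^k$ be the function $a_i^kG_i+\frac12\|\cdot-v_i^k\|^2$ minus its minimum. Let $D_i^{-1}=\frac12\|\cdot\|^2$. Strong convexity gives

$$D_i^k(y_i)\ge\tfrac12\|y_i-y_i^k\|^2\qquad(k\ge-1).\tag{3.1}$$

Our Lyapunov function is

$$V_k(z)=\tfrac12\|x^k-x\|_M^2+\tfrac12\|w^k-\mathbf y\|^2+\sum_{i=1}^n(1-p_i)D_i^{k-1}(y_i)\ \ge 0.$$

**Lemma 1.** *There are integrable random variables $\mu_k$, not depending on $z$, with $\mathbb E^k\mu_k=0$, such that for all $z\in\operatorname{dom}F\times\operatorname{dom}G$,*

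$$\eta\mathcal H(z^k,z)\le V_k(z)-V_{k+1}(z)-\tfrac12\Delta_k+\eta^2\rho_k+\langle\zeta^k,\mathbf y\rangle+\eta\langle\xi^k+e^k,x\rangle_M+\mu_k.\tag{3.2}$$

*Proof.* Since $y_0^k\in\partial F(x^k_{\rm test})$ and $\mathbf K^*\mathbf y=0$,

$$\mathcal H(z^k,z)\le\sum_{i=0}^nA_i+\langle B\mathbf y^k,u^k-x\rangle_M,\tag{3.3}$$

where $A_0=\langle y_0^k-y_0,x^k_{\rm test}-u^k\rangle$ and, for $i\ge1$,

$$A_i=G_i(y_i^k)-G_i(y_i)-\langle K_iu^k,y_i^k-y_i\rangle.$$

Let $i\ge1$. By the recursions for $a_i^k$ and $v_i^k$, the function $D_i^k$ agrees on $\operatorname{dom}G_i$, up to a constant, with

$$(1-p_i)D_i^{k-1}+\tfrac{p_i}2\|\cdot-w_i^k\|^2+\eta\big(G_i-\langle K_iu^k,\cdot\rangle\big).$$

Subtracting the values at $y_i$ and $y_i^k$ gives

$$\eta A_i=(1-p_i)\big[D_i^{k-1}(y_i)-D_i^{k-1}(y_i^k)\big]-D_i^k(y_i)+\tfrac{p_i}2\big(\|y_i-w_i^k\|^2-\|\delta_i^k\|^2\big).$$

Apply (3.1) to $D_i^{k-1}(y_i^k)$ and to $p_iD_i^k(y_i)$. With $\Delta_{k,i}$ the $i$-th summand of $\Delta_k$, we obtain

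$$\eta A_i\le(1-p_i)\big[D_i^{k-1}(y_i)-D_i^k(y_i)\big]+\tfrac{p_i}2\big(\|y_i-w_i^k\|^2-\|y_i-y_i^k\|^2\big)-\tfrac12\Delta_{k,i}.\tag{3.4}$$

By (2.5), $\eta A_0=-\langle y_0^k-y_0,\delta_0^k\rangle$. Polarization shows that (3.4), without its first term, also holds for $i=0$.

Split $p_i=b_i^k+(p_i-b_i^k)$. The middle term of (3.4) becomes

$$\tfrac12\|y_i-w_i^k\|^2-\tfrac12\|y_i-w_i^{k+1}\|^2+\langle\zeta_i^k,y_i\rangle+\tfrac12(p_i-b_i^k)\big(\|w_i^k\|^2-\|y_i^k\|^2\big).$$

For the last term of (3.3), use $B\mathbf y^k=g^k-\xi^k$, $u^k=x^k-\theta\eta h^{k-1}$ and $g^k=h^k-e^k$. This gives

$$\begin{aligned}\eta\langle B\mathbf y^k,u^k-x\rangle_M={}&\tfrac12\|x^k-x\|_M^2-\tfrac12\|x^{k+1}-x\|_M^2+\eta^2\rho_k\\&-\eta\langle\xi^k,u^k-x\rangle_M-\eta\langle e^k,x^k-x\rangle_M.\end{aligned}$$

Adding these relations proves (3.2) with

$$\mu_k=\tfrac12\sum_i(p_i-b_i^k)\big(\|w_i^k\|^2-\|y_i^k\|^2\big)-\eta\langle\xi^k,u^k\rangle_M-\eta\langle e^k,x^k\rangle_M.\qquad\square$$

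The square-root threshold is now visible. Block $i$ dissipates $p_i\|\delta_i^k\|^2$, and sampling it creates variance at most $(\ell_i/p_i)\|\delta_i^k\|^2$. The two balance at $p_i=\sqrt{\ell_i}$.

**Lemma 2.** *For $k\ge0$ and $N\ge1$:*

*(i)* $\mathbb E\|\xi^k\|_M^2\le\kappa^2\,\mathbb E\Delta_k$ *and* $\mathbb E\|\zeta^k\|^2\le\mathbb E\Delta_k$;

*(ii)* $\displaystyle\sum_{k<N}\mathbb E\big[\rho_k+\tfrac12\|e^k\|_M^2\big]\le\theta^2\big(4+\tfrac32\kappa^2\big)S_N-\tfrac14\sum_{k<N}\mathbb E\|g^{k-1}\|_M^2.$

*Proof.* Independence and (2.2) give

$$\mathbb E^k\|\xi^k\|_M^2\le\sum_{i\ge1}\frac{\ell_i}{p_i}\|\delta_i^k\|^2\le\kappa^2\Delta_k,\qquad \mathbb E^k\|\zeta^k\|^2\le\sum_ip_i\|\delta_i^k\|^2\le\Delta_k.$$

This proves (i).

For (ii), put $P_k=\mathbb E\|g^k-g^{k-1}\|_M^2$ and $Q_k=\mathbb E\|g^{k-1}\|_M^2$. Since $y_i^k-y_i^{k-1}=\delta_i^k-(1-b_i^{k-1})\delta_i^{k-1}$, we have

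$$p_i\|y_i^k-y_i^{k-1}\|^2\le2p_i\|\delta_i^k\|^2+2p_i\|\delta_i^{k-1}\|^2.$$

Hence $\|\mathbf y^k-\mathbf y^{k-1}\|^2\le2\Delta_k+2\Delta_{k-1}$. As $\mathbb E^k\xi^k=0$,

$$P_k=\mathbb E\|B(\mathbf y^k-\mathbf y^{k-1})-\xi^{k-1}\|_M^2+\mathbb E\|\xi^k\|_M^2.$$

By (2.2) and (i), it follows that

$$\sum_{k<N}P_k\le(8+3\kappa^2)S_N.\tag{3.5}$$

Next, $\mathbb E\langle g^j,e^j\rangle_M=0$ for every $j$. Therefore

$$\mathbb E\big[\rho_k+\tfrac12\|e^k\|_M^2\big]=\mathbb E\big[\tfrac12\|g^k\|_M^2-\theta\langle g^k,g^{k-1}\rangle_M\big]-\theta\,\mathbb E\langle g^k-g^{k-1},e^{k-1}\rangle_M+\mathbb E\|e^k\|_M^2.$$

By $\theta\ge1$ and (2.3), the three terms are at most

$$\tfrac\theta2(P_k-Q_k),\qquad \theta\big(\nu^2P_k+\tfrac14Q_k\big),\qquad 2\nu^2(P_k+Q_k).$$

Since $\theta=1+8\nu^2$, their sum is at most $\frac{\theta^2}2P_k-\frac14Q_k$. Now apply (3.5). $\square$

**Theorem 1.** *Suppose that (1.1) has a saddle point. Then, almost surely, $z^k$ and $(x^k,w_1^k,\dots,w_n^k)$ converge weakly to the same saddle point.*

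*Proof.* Let $z^*$ be a saddle point, so that $\mathcal H(z^k,z^*)\ge0$. Sum (3.2), take expectations and use Lemma 2(ii). Since $\eta^2\theta^2(4+\frac32\kappa^2)\le\frac14$,

$$\tfrac14S_N+\tfrac{\eta^2}4\sum_{k<N}\mathbb E\|g^{k-1}\|_M^2\le V_0(z^*).$$

Thus the second moments of $\delta^k,g^k,h^k,\xi^k$ are summable, and so is $\mathbb E|\rho_k|$. In particular, these four sequences tend to zero almost surely. So do $u^k-x^k$, $u^k-u^{k-1}$ and $w^k-w^{k-1}$.

By (3.2),

$$\mathbb E^kV_{k+1}(z^*)\le V_k(z^*)+\eta^2\mathbb E^k|\rho_k|.$$

A nonnegative adapted sequence satisfying such an inequality with almost surely summable errors converges almost surely [20]. We work on an event of probability one on which the preceding limits hold and $V_k(z^*)$ converges for every $z^*$ in a countable dense set of saddle points. On this event, $(x^k,w^k)$ is bounded.

Put $d_i^k=v_i^k-w_i^k-(\eta/p_i)K_iu^k$. For $k\ge1$,

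$$d_i^k=(1-p_i)\big[d_i^{k-1}-(w_i^k-w_i^{k-1})-(\eta/p_i)K_i(u^k-u^{k-1})\big].$$

Hence $d_i^k\to0$, and $v^k$ is bounded. Since $a_i^k\to\eta/p_i$, we have, with limits in norm,

$$\partial G_i(y_i^k)-K_ix^k\ni\frac{v_i^k-y_i^k}{a_i^k}-K_ix^k\to0,\qquad \mathbf K^*\mathbf y^k=M(g^k-\xi^k)\to0.$$

The operator $(x,w)\mapsto\big(\mathbf K^*w,(\partial G_i(w_i)-K_ix)_{i=0}^n\big)$ is maximally monotone, so its graph is sequentially weak-strong closed [5]. Every weak cluster point of $(x^k,w^k)$ is therefore a zero of this operator. These zeros are exactly the pairs $(x,\mathbf y)$ associated with saddle points.

It remains to show that there is only one cluster point. Consider the uniformly bounded linear functionals

$$\Lambda_k(z)=\langle x^k,x\rangle_M+\sum_{i=0}^n\langle w_i^k+(1-p_i)v_i^{k-1},y_i\rangle.$$

Expanding the squares shows that $V_k(z)+\Lambda_k(z)$ is a convergent sequence plus a term independent of $z$. Thus $\Lambda_k(z-z')$ converges for $z,z'$ in our dense set, and hence for all saddle points.

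Let $z,z'$ come from two cluster points. Compare the limits of $\Lambda_k(z-z')$ along the two subsequences, using $d_i^k\to0$. This gives

$$0=\|x-x'\|_M^2+\sum_{i=0}^n\Big[(2-p_i)\|y_i-y_i'\|^2+\frac{\eta(1-p_i)}{p_i}\langle K_i(x-x'),y_i-y_i'\rangle\Big].$$

The inner products are nonnegative by monotonicity of $\partial G_i$, so $z=z'$. Finally, $\mathbf y^k-w^k\to0$, and $x^k_{\rm test}-x^k\to0$ by (2.5). $\square$

## 4 Sublinear convergence of LPDR for the restricted primal-dual gap

The average of all $y_i^k$ is not available, and the stored values $w_i^k$ lag behind by about $1/p_i$ iterations. We use a stratified average instead.

Fix $N$. For each $i\ge1$, divide $\{0,\dots,N-1\}$ into consecutive windows of length $\lceil1/p_i\rceil$, the last possibly shorter. In each window $W$ choose one time uniformly, independently of everything else. Set $\chi_i^k=|W|$ at that time and $\chi_i^k=0$ at the other times of $W$. The output $\hat z_N=(\hat x,\hat y)$ is

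$$\hat x=\frac1N\sum_{k<N}x^k_{\rm test},\qquad \hat y_i=\frac1N\sum_{k<N}\chi_i^ky_i^k.$$

These are convex combinations. Including the evaluations needed for $\hat y_i$, the expected number of resolvent calls to $G_i$ is at most $2p_iN+1$.

**Lemma 3.** *The vector $Z=\sum_{k<N}\sum_{i\ge1}(\chi_i^k-1)B_iy_i^k$ satisfies $\mathbb E\|Z\|_M^2\le18\kappa^2S_N$.*

*Proof.* Conditionally on the iterates, the contributions of the pairs $(i,W)$ are independent and centered. Let $s$ be the first time in $W$. A variance is at most the second moment about any fixed point, so the contribution of $(i,W)$ has conditional variance at most

$$\ell_i|W|\sum_{k\in W}\|y_i^k-w_i^s\|^2.$$

Put $E_W=\sum_{k\in W}\mathbb E\|\delta_i^k\|^2$. For $k\in W$,

$$y_i^k-w_i^s=\delta_i^k+p_i\sum_{j=s}^{k-1}\delta_i^j-\sum_{j=s}^{k-1}\zeta_i^j.$$

The last two terms vanish for $k=s$. Otherwise each has second moment at most $p_iE_W$. For the first this follows from Cauchy–Schwarz and $k-s<1/p_i$, and for the second from martingale orthogonality. Hence

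$$\sum_{k\in W}\mathbb E\|y_i^k-w_i^s\|^2\le3E_W+6(|W|-1)p_iE_W\le9E_W.$$

Finally, $\ell_i|W|\le2\ell_i/p_i\le2\kappa^2p_i$. Sum over $i$ and $W$. $\square$

**Theorem 2.** *Under (2.3) and (2.4), for every $N\ge1$,*

$$\mathbb E\sup_{z\in\operatorname{dom}F\times\operatorname{dom}G}\Big\{\mathcal H(\hat z_N,z)-\frac{3\|z\|_{\rm DR}^2}{\eta N}\Big\}\le0.$$

*For the largest admissible $\eta$, this gives*

$$\mathbb E\,\mathfrak G_R(\hat z_N)\le12(1+8\nu^2)\Big(1+\max_{i\ge1}\frac{\ell_i}{p_i^2}\Big)^{1/2}\frac{R^2}N.$$

*Proof.* By convexity,

$$N\mathcal H(\hat z_N,z)\le\sum_{k<N}\mathcal H(z^k,z)-\langle Z,x\rangle_M+\sum_{k<N}\sum_{i\ge1}(\chi_i^k-1)G_i(y_i^k).$$

Each $G_i(y_i^k)$ is integrable. Indeed, $G_i$ has a continuous affine minorant, and the minimizing property of $y_i^k$ bounds $G_i(y_i^k)$ above by a quadratic in $v_i^k$. The last sum therefore has mean zero.

Put $Z_1=\sum_{k<N}\zeta^k$ and $Z_2=\sum_{k<N}(\xi^k+e^k)$. Summing (3.2) gives

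$$\eta N\mathcal H(\hat z_N,z)\le V_0(z)+\langle Z_1,\mathbf y\rangle+\eta\langle Z_2-Z,x\rangle_M+\sum_{k<N}\big(\eta^2\rho_k-\tfrac12\Delta_k\big)+\mu,$$

where $\mu$ has mean zero and does not depend on $z$. We have $V_0(z)\le\frac12\|x\|_M^2+\|\mathbf y\|^2$. Young's inequality gives

$$\langle Z_1,\mathbf y\rangle\le2\|\mathbf y\|^2+\tfrac18\|Z_1\|^2,\qquad \eta\langle Z_2-Z,x\rangle_M\le\tfrac52\|x\|_M^2+\tfrac{\eta^2}2\|Z_2\|_M^2+\tfrac{\eta^2}8\|Z\|_M^2.$$

Thus $\eta N\mathcal H(\hat z_N,z)-3\|z\|_{\rm DR}^2\le\Xi$ for all $z$ simultaneously, where

$$\Xi=\tfrac18\|Z_1\|^2+\tfrac{\eta^2}2\|Z_2\|_M^2+\tfrac{\eta^2}8\|Z\|_M^2+\sum_{k<N}\big(\eta^2\rho_k-\tfrac12\Delta_k\big)+\mu.$$

Martingale orthogonality and Lemma 2(i) give

$$\mathbb E\|Z_1\|^2\le S_N,\qquad \mathbb E\|Z_2\|_M^2\le\kappa^2S_N+\sum_{k<N}\mathbb E\|e^k\|_M^2.$$

With Lemma 2(ii), Lemma 3 and (2.4), we conclude that

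$$\mathbb E\Xi\le\Big[-\tfrac38+\eta^2\Big(\tfrac12\kappa^2+\tfrac94\kappa^2+\theta^2\big(4+\tfrac32\kappa^2\big)\Big)\Big]S_N\le\big(-\tfrac38+\tfrac{17}{64}\big)S_N\le0.\qquad\square$$

Taking $\kappa=1$ gives the counterpart of (2.1).

**Corollary 1.** *Let $M$ be any deterministic feasible preconditioner, and take $p_i=\sqrt{\ell_i}$ and $\eta=1/6$. Then*

$$\mathbb E\,\mathfrak G_R(\hat z_N)\le\frac{18R^2}{N}.$$

*The expected number of dual resolvent calls is at most $2N\sum_i\sqrt{\ell_i}+n\le2N\sqrt{nd}+n$.*

## 5 Optimality of the sampling probabilities

Fix $K$ and $M$. In a fixed finite dimension, cutting-plane methods can eventually beat sublinear rates, so we consider dimension-free guarantees. An *$m$-channel instance* is a problem (1.1) on $X^m$ and $Y_i^m$ in which $K$ and $M$ act on each channel separately. The functions $F$ and $G_i$ may couple the channels. The scores $\ell_i$ and $\bar\ell_i$, and hence the bounds of Theorem 2, do not depend on $m$.

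An *algorithm* knows $K$, $M$, $R$ and $m$. It may use randomness and any measurable computation, so linear algebra is free. It accesses $F$ and $G_i$ only through resolvent calls, with adaptively chosen blocks, points and positive step sizes.

**Theorem 3.** *Let $\emptyset\ne J\subset\{1,\dots,n\}$ and $c_i=\sqrt{\ell_i(1-\bar\ell_i)}$. Suppose that, for every $m$ and every instance, an algorithm makes at most $L'$ calls in total and at most $L$ calls in expectation to the blocks in $J$. Then for each $R>0$ there is an instance with a saddle point satisfying $\|z^*\|_{\rm DR}\le R$, on which the output $\hat z$ satisfies*

$$\mathbb E\,\mathfrak G_R(\hat z)\ge\frac{R^2\sum_{i\in J}c_i}{100\,(L+|J|)}.$$

*Proof.* **Step 1: the instance.** Regard each $Y_i$ as a subspace of $\mathbf Y$. For $i\in J$, choose a unit vector $e_i\in Y_i$ with $\beta_i:=\|B_ie_i\|_M\ge0.98\sqrt{\ell_i}$, and put $s_i=B_ie_i/\beta_i$. The projection $(I-\mathbf KT^{-1}\mathbf K^*)e_i$ of $e_i$ onto $\ker\mathbf K^*$ has norm $\alpha_i\ge\sqrt{1-\bar\ell_i}$. Let $t_i$ be its normalization. Then

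$$\|s_i\|_M=\|t_i\|=1,\qquad\langle\mathbf Ks_i,e_i\rangle=\beta_i,\qquad\langle t_i,e_i\rangle=\alpha_i,\qquad\alpha_i\beta_i\ge0.98c_i.$$

Set

$$C=\sum_{i\in J}c_i,\qquad m_i=\lfloor4Lc_i/C\rfloor+1,\qquad Q=2\sum_{i\in J}m_i\le8(L+|J|),\qquad\lambda=\frac R{\sqrt{2Q}}.$$

We will choose $\varepsilon>0$ small and then $m>Q$ large. Let $f_{i,r}$, for $i\in J$ and $1\le r\le2m_i$, be a uniformly random orthonormal system in $\mathbb R^m$. Call $(f_{i,r})_r$ the $i$-th chain. For $a=(a_1,\dots,a_m)$ and $f\in\mathbb R^m$, write $a[f]=\sum_lf_la_l$ and $s\otimes f=(f_ls)_l$.

Split $\mathbf Y$ into orthogonal *cells*. These are $\mathbb Re_i$ and $Y_i\ominus\mathbb Re_i$ for $i\in J$, and $Y_j$ for the other $j\in\{0,\dots,n\}$. For a cell $S$, let $\mathcal C_S$ be the set of $a\in S^m$ such that $\|a\|\le R$ and, for each $i\in J$:

- If $S\ne\mathbb Re_i$, then $\|a[f_{i,2r-1}]-a[f_{i,2r}]\|\le2\varepsilon$ for $1\le r\le m_i$.
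- If $S=\mathbb Re_i$, then $a[f_{i,1}]=\lambda\alpha_ie_i$, and $\|a[f_{i,2r}]-a[f_{i,2r+1}]\|\le2\varepsilon$ for $1\le r<m_i$.

Let $\mathcal C_j$ be the product of these closed convex sets over the cells in $Y_j$. For $j\ge1$, let $G_j$ be the indicator function of $\mathcal C_j$. Let $F$ be the support function of $\mathcal C_0$. The vector

$$\mathbf y^*=\lambda\sum_{i,r}t_i\otimes f_{i,r}$$

lies in $\ker\mathbf K^*\cap\prod_j\mathcal C_j$ and has norm $R/\sqrt2$. Hence $(0,y^*)$ is a saddle point in the required ball, and $\mathfrak G_R\ge0$ everywhere. By Moreau's identity, each resolvent call reduces to at most two projections onto sets $\mathcal C_S$.

**Step 2: what the algorithm can learn.** We simulate a run in which all vectors $f_{i,r}$ are initially hidden. A projection onto $\mathcal C_S$ is answered by projecting onto a larger set, defined by the norm constraint and those constraints that involve only revealed vectors. If $S=\mathbb Re_i$ and chain $i$ is not exhausted, we reveal its next vector just before answering, and one more just after.

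At the time of an answer, an unexhausted chain $i$ has an odd number of revealed vectors if $S=\mathbb Re_i$, and an even number otherwise. Every omitted constraint therefore involves two hidden vectors. If the answer $a$ satisfies

$$\|a[f]\|\le\varepsilon\quad\text{for every currently hidden }f,\tag{5.1}$$

then $a\in\mathcal C_S$, so $a$ is the true projection.

Fix the random seed of the algorithm. The simulated answers, and the choice of the next vector to reveal, depend only on vectors already revealed. Conditionally on these, each hidden $f$ is uniform on the unit sphere of their orthogonal complement. Since $f\mapsto a[f]$ has Hilbert–Schmidt norm $\|a\|\le R$, Markov's inequality gives

$$\mathbb P(\|a[f]\|>\varepsilon)\le\frac{R^2}{\varepsilon^2(m-Q)}.$$

Let $\mathcal A$ be the event that (5.1) holds for all answers, and also for each component of the simulated output in a space $(\mathbb Re_i)^m$ whose norm is at most $R$. At most $(2L'+n)Q$ inequalities are involved. Thus $\mathbb P(\mathcal A)\ge5/6$ for large $m$. On $\mathcal A$, the simulated and true runs coincide.

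By Fubini's theorem, we can fix an orthonormal system for which $\mathcal A$ has probability at least $5/6$ over the seed. By Markov's inequality, with probability at least $1/3$ both $\mathcal A$ occurs and at most $2L$ calls go to $J$. We work on this event.

**Step 3: the gap.** Let $U$ be the set of $i\in J$ that were called fewer than $m_i$ times. Since $\sum_{i\in J\setminus U}m_i\le2L$, we have $\sum_{i\in U}c_i\ge C/2$. For $i\in U$, the vector $f_{i,2m_i}$ is still hidden. Put

$$x'=-\lambda\sum_{i\in U}\sum_{r=1}^{2m_i}(-1)^{r-1}s_i\otimes f_{i,r}.$$

Then $\|(x',y^*)\|_{\rm DR}\le R$. We may assume $\hat y\in\operatorname{dom}G$, since otherwise the gap is infinite. Choose $\hat y_0\in\mathcal C_0$ with $F(x')=\langle x',\hat y_0\rangle$, and put $\hat{\mathbf y}=(\hat y_0,\hat y)$. As $\mathcal L(\hat x,y^*)\ge\mathcal L(0,y^*)=0$,

$$\mathfrak G_R(\hat z)\ge-\mathcal L(x',\hat y)=\lambda\sum_{i\in U}\Big\langle\mathbf Ks_i,\ \sum_{r=1}^{2m_i}(-1)^{r-1}\hat{\mathbf y}[f_{i,r}]\Big\rangle.$$

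In each cell other than $\mathbb Re_i$, the inner sum has norm at most $2m_i\varepsilon$. In $\mathbb Re_i$, it is within $2m_i\varepsilon$ of $\lambda\alpha_ie_i$, by the constraints and by (5.1) for $f_{i,2m_i}$. Hence

$$\mathfrak G_R(\hat z)\ge\lambda^2\sum_{i\in U}\alpha_i\beta_i-\mathcal O(\varepsilon)\ge0.48\,\lambda^2C$$

for small $\varepsilon$, with an implied constant independent of $m$. Multiply by $1/3$ and use $\lambda^2\ge R^2/(16(L+|J|))$. $\square$

**Corollary 2.** *Suppose that a method guarantees $\mathbb E\mathfrak G_R\le AR^2/N$ after $N$ iterations, for all $N$ and all multichannel instances with a saddle point in the ball. Suppose also that its number of calls per iteration is uniformly bounded.*

*(i) If it calls block $i$ at most $q_iN+o(N)$ times in expectation, uniformly over instances, then $q_i\ge c_i/(100A)$.*

*(ii) If it makes at most $qN+o(N)$ dual calls in expectation, uniformly over instances and however they are allocated, then $q\ge\sum_ic_i/(100A)$.*

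*Proof.* Apply Theorem 3 with $J=\{i\}$ or $J=\{1,\dots,n\}$, and let $N\to\infty$. $\square$

If $\bar\ell_i\le1/2$, then $c_i\ge\sqrt{\ell_i/2}$. For all such blocks, the frequencies in Corollary 1 are optimal up to a universal constant.

## 6 Preconditioners and cost

### 6.1 Random preconditioners

Let $X$ be finite-dimensional. A sketch-and-project solver [15] for $Th=r$ starts at $h_0=0$ and iterates

$$h_j=h_{j-1}+\Pi_j(T^{-1}r-h_{j-1}).$$

The $\Pi_j$ are independent, identically distributed $T$-orthogonal projections. Assume that $\mathbb E\Pi_1\succeq\omega I$ in the $T$-inner product, with $\omega>0$. Randomized Gauss–Seidel with probabilities proportional to the diagonal of $T$ is an example, with $\omega=\lambda_{\min}(T)/\operatorname{tr}T$ [17].

**Proposition 1.** *Let $s\ge1$ and $q=(1-\omega)^s$. Then $\mathcal S(r)=h_s$ satisfies (2.3) with*

$$T\preceq M\preceq(1-q)^{-1}T,\qquad \nu^2=\frac q{(1-q)^2}.$$

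*Proof.* We have $h_s=(I-E)T^{-1}r$, where $E=(I-\Pi_s)\cdots(I-\Pi_1)$. The mean $\bar E=(I-\mathbb E\Pi_1)^s$ is $T$-self-adjoint with spectrum in $[0,q]$. Thus $M^{-1}=(I-\bar E)T^{-1}$ is self-adjoint and lies between $(1-q)T^{-1}$ and $T^{-1}$.

Each factor of $E$ contracts the expected squared $T$-norm by $1-\omega$. Bounding the variance by the second moment gives

$$\mathbb E\|h_s-M^{-1}r\|_M^2\le\frac{\mathbb E\|ET^{-1}r\|_T^2}{1-q}\le\frac{q\langle T^{-1}r,r\rangle}{1-q}\le\frac q{(1-q)^2}\|M^{-1}r\|_M^2.\qquad\square$$

Theorems 1 and 2 therefore hold even with one randomized Gauss–Seidel step per iteration. With $s=\lceil3/\omega\rceil$ steps, we have $\nu^2\le1/16$ and $M\preceq\frac{20}{19}T$. For $p_i\ge\sqrt{\bar\ell_i}$, LPDR then has the bound of exact, fully activated DR up to a universal factor.

### 6.2 Cost of an iteration

Take $p_i$ to be the smallest number $2^{-j}$, $j\ge0$, that is at least $\max\{\sqrt{\ell_i},1/n\}$. Then $\kappa\le1$ and $\sum_{i\ge1}p_i\le2\sum_i\sqrt{\ell_i}+2$. There are at most $1+\log_2n$ distinct probabilities. For each such value $p$, maintain

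$$s_p^k=(1-p)s_p^{k-1}+\eta u^k.$$

Then $v_i^k=K_is_{p_i}^k+t_i^k$, where $t_i^k=(1-p_i)t_i^{k-1}+p_iw_i^k$. If $w_i^{j+1}=\dots=w_i^k$, then

$$t_i^k=w_i^k+(1-p_i)^{k-j}(t_i^j-w_i^k).$$

Also $a_i^k=\eta\big(1-(1-p_i)^{k+1}\big)/p_i$. Hence $v_i^k$ and $a_i^k$ can be computed on demand. The sum $\mathbf K^*w^k$ is updated from the active blocks alone, and activation times can be drawn as geometric waiting times.

For example, let the blocks be the rows of a dense $n\times D$ matrix with $n\ge D$, and let $M=T$ be given by a Cholesky factor. Apart from resolvents, a PDR iteration costs $\Theta(nD)$ operations. An LPDR iteration costs $\mathcal O(D\sqrt{nD})$ operations on average, plus one pass over the data for the whole run. These counts exclude the setup of $M$ and of the scores. Constant-factor approximations of both suffice and can be obtained by row sampling [10].

## 7 Conclusion

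Preconditioned DR splitting can be subsampled down to the square roots of the leverage scores at the cost of a universal factor in its gap bound. For every coupling operator and preconditioner, this threshold is optimal on all blocks whose exact leverage is bounded away from one. Almost sure convergence is retained, and the linear step may be randomized as well.

We have not optimized the constants or tested the method numerically. The optimal frequency for blocks with $\bar\ell_i$ close to one is not determined here. Lemma 1 uses the convex functions $G_i$ themselves, and we do not know whether the same threshold holds for general maximally monotone operators.
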